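# The Probability of Separating $k$ Random Points from $M$ Others in a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the question behind one-shot correction of Artificial Intelligence (AI) systems: how likely is it that a single hyperplane separates $k$ random points from $M$ others? For the equidistribution in an $n$-dimensional ball, Tyukin, Gorban, Sofeikov and Romanenko gave a lower bound that applies when $k^2\ln k=O(n)$. We find this probability exactly, for all $n,k,M$. We then show that it equals an explicit value of the normal distribution function, up to an error $n^{-1/2}(\ln n)^{O(1)}$ that is uniform over all $k,M\ge2$. This determines the location, width and shape of the transition to inseparability, from bounded $k$ and exponentially large $M$ to $k$ proportional to $n$. For $k=o(\sqrt n/\ln n)$, a non-iterative functional built from the $k$ points alone is asymptotically optimal.

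## 1. Introduction

Stochastic separation theorems explain why errors of a high-dimensional AI system can be isolated by linear functionals. For a single error the theory covers wide classes of distributions [2, 3, 4]. Knowledge transfer requires one functional to isolate $k$ errors at once. The $k$-tuple theorem of [1, Theorem 1] bounds the probability of success from below for samples from a ball. Its constraints force $\delta^2\le 1/(k(k-1))$ and $(k-1)(1-\delta^2)^{n/2}\le1$ for an auxiliary parameter $\delta$, so it is void unless $k^2\ln k=O(n)$.

Sharp answers are known for related problems. Hyperplanes through the origin were treated by Wendel and Cover [5, 6], and planar samples by Rogers [7]. For Gaussian samples there are exact formulas [8, 9], a threshold in the proportional regime [10, 11], and central limit theorems for the underlying conic intrinsic volumes [12]. The row space of a Gaussian data matrix is a uniformly random subspace, a property that samples from a ball lack. For the ball, the closest results are exact formulas for $k=1$ (see Kabluchko and Steigenberger [13]) and for $k+M=n+2$ (Kabluchko and Panzo [14]), and the asymptotics for $k=1$ [15].

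In this contribution we treat all $k$ and $M$. Theorem 1 gives the exact probability. Theorem 2, the main result, gives its high-dimensional behaviour with no assumption relating $n$, $k$ and $M$. The two are linked by an exact coin-tossing representation.

The paper is arranged in the following way. Section 2 states and proves the separation theorems. Section 3 draws the consequences for knowledge transfer, Section 4 gives examples, and Section 5 concludes.

## 2. Mathematical background

Let $\mathcal M=\{x_1,\dots,x_M\}$ and $\mathcal Y=\{x_{M+1},\dots,x_{M+k}\}$ consist of independent points equidistributed in the unit ball $B_n(1)$. Let $\mathcal P(n,k,M)$ be the probability that some functional $\langle\theta,x\rangle-b$ is non-negative on $\mathcal Y$ and negative on $\mathcal M$. Equivalently, the two convex hulls are disjoint. This is the quantity $\mathcal P_1(\mathcal M,\mathcal Y)$ of [1]. It is symmetric in $k,M$ and non-increasing in each.

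For $\alpha\ge0$, and $z$ in $(-1,1)$ or on the imaginary axis, put
$$
f_\alpha(z)=c_\alpha(1-z^2)^{(\alpha-1)/2},\qquad F_\alpha(z)=\tfrac12+\int_0^z f_\alpha(w)\,dw,
$$
where $c_\alpha$ makes $f_\alpha$ a probability density on $(-1,1)$. The standard normal distribution function and density are $\Phi$ and $\phi$.

### 2.1. The exact probability

**Theorem 1.** *For all $n,k,M\ge1$,*
$$
\begin{aligned}
\mathcal P(n,k,M)=\sum_{r,j}\binom kr\binom Mj\frac{A+1}{\pi}&\int_{-1}^1(1-t^2)^{\frac{A-1}2}F_n(-t)^{k-r}F_n(t)^{M-j}\,dt\\
\times&\int_{\mathbb R}\frac{F_n(iv)^r\left[F_n(-iv)^j-(-F_n(iv))^j\right]}{(1+v^2)^{(A+3)/2}}\,dv ,
\end{aligned}
$$
*where $A=n(r+j)$, and the sum is over $0\le r\le k$, $1\le j\le M$ with $r+j\in\{n,n-2,\dots\}$.*

The plan is to express the probability through expected angles, and to identify the angles as the solution of a triangular system. This method is due to Kabluchko [16], see also [13], who used it for faces of random polytopes. The second integral appears in [14, Theorem 3.9].

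*Proof of Theorem 1.* **Step 1: beta laws.** For $\alpha\ge\max(1,d-2)$, say that a random point in $\mathbb R^d$ has *parameter* $\alpha$ if its density on $B_d(1)$ is proportional to $(1-\|x\|^2)^{(\alpha-d)/2}$. The value $\alpha=d-2$ stands for the uniform law on the sphere, and $\alpha=d$ is the equidistribution. Independent points of this kind are almost surely in general position. We use two known facts [13, Lemma 2.3 and Theorem 2.4]. The second is due to Ruben and Miles [17].

* **(B1)** Orthogonal projection onto a subspace preserves the parameter. In particular, one-dimensional marginals have density $f_\alpha$.
* **(B2)** Let $H$ be the affine hull of $l\le d$ independent points whose parameters sum to $A$. The shape of the configuration, up to similarity, is independent of $H$. Given the direction of $H$, the point of $H$ nearest to the origin has parameter $A$ in the $(d-l+1)$-dimensional orthogonal complement.

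Take independent points $x_a\in\mathbb R^d$, $a\in J$, with parameters $\alpha_a$ and labels $y_a=\pm1$. Label $+1$ corresponds to $\mathcal Y$. When both labels occur, let $P_d$ be the probability that the two classes are separable, and set $P_0=0$. By (B1), $P_{d-1}\le P_d$. Write $F_a=F_{\alpha_a}$ and, for $I\subseteq J$,
$$
A_I=\sum_{a\in I}\alpha_a,\qquad U(I,J)=\int_{-1}^1 f_{A_I}(t)\prod_{a\in J\setminus I}F_a(-y_at)\,dt .
$$

**Step 2: a recursion in the dimension.** Let $\mathcal C_I$ be the cone generated by the vectors $x_a-x_{a'}$ with $a,a'\in I$, $y_a=1$, $y_{a'}=-1$. Let $\gamma(\cdot)$ denote the normalized solid angle of a cone within its linear span. If $I$ carries both labels, put $g(I)=\mathbf E\,\gamma(\mathcal C_I)$, with the points drawn in $\mathbb R^{|I|}$. Put $g(\{a\})=1$ if $y_a=-1$, and $g(I)=0$ in all other cases. We claim that
$$
P_d=2\sum_{|I|\in\{d,d-2,\dots\}}U(I,J)\,g(I).\tag{1}
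$$

For $d=1$, condition on the largest point with label $-1$ and use reflection symmetry.

For $d\ge2$, project along an independent uniform two-dimensional subspace $V$. By (B1), $P_d-P_{d-2}$ is the probability that the classes are separable and $V\cap\mathcal C_J\neq\{0\}$. For separable classes the cone $\mathcal C_J$ is pointed, and the spherical Crofton formula gives
$$
\mathbf P_V\big(V\cap\mathcal C_J\ne\{0\}\big)=\sum_\theta\gamma(\mathcal C_J\cap\theta^\perp).
$$
The sum is over unit vectors $\theta$ with $\langle\theta,\cdot\rangle\ge0$ on $\mathcal C_J$ and $\dim(\mathcal C_J\cap\theta^\perp)=d-1$. Indeed, $V$ meets a pointed $(d-1)$-dimensional cone of angle $\gamma$ with probability $2\gamma$, meets either no facet or two facets of a full-dimensional pointed cone, and misses cones of dimension below $d-1$.

By general position, these $\theta$ are exactly the oriented normals of hyperplanes with two properties. First, the hyperplane passes through $d$ of the points, indexed by a set $I$ carrying both labels. Second, every other point lies on the side prescribed by its label. The existence of such a hyperplane implies separability, since the $d$ points on it are affinely independent and the functional can be perturbed. Moreover $\mathcal C_J\cap\theta^\perp=\mathcal C_I$.

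Fix $I$ and choose one of the two normals at random. By (B2), the offset of the hyperplane has density $f_{A_I}$ and is independent of $\gamma(\mathcal C_I)$. Hence $P_d-P_{d-2}=2\sum_{|I|=d}U(I,J)g(I)$, which proves (1).

**Step 3: an analytic identity.** For $e\in\{\pm1\}^J$ put $G_a(z)=e_a/2+y_a(F_a(z)-1/2)$ and
$$
T^e(I)=\tilde c_{A_I}\int_{\mathbb R}(1+v^2)^{-(A_I+3)/2}\prod_{a\in I}G_a(iv)\,dv ,
$$
where $\tilde c_A$ normalizes the weight to total mass one. Beta integrals give $c_A\tilde c_A=(A+1)/(2\pi)$. We claim that
$$
\sum_{I\subseteq J}U(I,J)\,T^e(I)=\prod_{a\in J}\frac{1+e_a}2.\tag{2}
$$
On the strip $|\xi|\le\pi/2$, $u\in\mathbb R$, set $R=\cos\xi/\cosh u$ and
$$
h(\xi,u)=R\prod_{a\in J}\big[F_a(-y_a\sin\xi)+R^{\alpha_a}G_a(i\sinh u)\big]=R\sum_{I\subseteq J}Q_I ,
$$
where $Q_I$ takes the second summand exactly for $a\in I$. Let $\omega=\xi-iu$ and $\mathcal D=\partial_\xi-i\partial_u=2\,\partial/\partial\bar\omega$. Direct differentiation gives
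$$
\mathcal DR=-\frac{\sin\omega}{\cosh^2u},\qquad
\mathcal D F_a(-y_a\sin\xi)=-y_ac_{\alpha_a}\cos^{\alpha_a}\xi=-R^{\alpha_a}\,\mathcal DG_a(i\sinh u).
$$
Thus only the derivatives of the powers of $R$ survive, and
$$
-\frac{\mathcal Dh}{\sin\omega}=\sum_{I}\frac{(A_I+1)Q_I}{\cosh^2u}.
$$
The function $h$ vanishes on the sides of the strip and tends to zero uniformly as $|u|\to\infty$. The only pole of $1/\sin\omega$ in the strip is $\omega=0$, with residue one. By the Cauchy–Pompeiu formula, the left side integrates to $2\pi h(0,0)$. With $t=\sin\xi$ and $v=\sinh u$, the right side integrates to $2\pi\sum_IU(I,J)T^e(I)$. This is (2).

**Step 4: the angles.** Put $T=T^{\mathbf 1}-T^{y}$. The substitution $v\mapsto-v$ shows that $T^{-e}(I)=(-1)^{|I|}T^e(I)$. Applying (2) with $e=\pm\mathbf 1,\pm y$ gives, for non-empty $J$ and any integer $l$,
$$
2\sum_{|I|\equiv l\ (\mathrm{mod}\ 2)}U(I,J)T(I)=1-\mathbf 1\{y\equiv1\}-(-1)^l\,\mathbf 1\{y\equiv-1\}.\tag{3}
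$$
For $l=|J|\le d$ the same equation holds with $g$ in place of $T$. If both labels occur, this is (1), because $l$ points in general position in $\mathbb R^l$ are separable. If only one label occurs, it follows from the definition of $g$ and from $\sum_aU(\{a\},J)=1$.

Since $U(J,J)=1$ and $g(\emptyset)=T(\emptyset)=0$, induction on the size gives $g(I)=T(I)$ for $|I|\le d$. Substituting this into (1), with all $\alpha_a=d=n$, proves the theorem. $\square$

### 2.2. A coin-tossing representation

The second integral in Theorem 1 oscillates. For odd parameters it has a probabilistic meaning, similar in spirit to the link between Gaussian Radon partitions and Youden's problem [18].

Give each $a\in J$ a block of $\alpha_a$ coins with values $\pm1$ and mean $t$, all coins being independent. Let $S_a$ be the block sum. Call the block *active* if $y_aS_a>0$. Let $m$ be the number of active blocks, $A$ the number of coins in them, and $\Psi$ the sum of these coins.

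**Lemma 1.** *If $d$ and all $\alpha_a\ge\max(1,d-2)$ are odd, and both labels occur, then*
$$
P_d=\int_{-1}^1\rho_d(t)\,dt,\qquad \rho_d(t)=\mathbf E_t\left[\frac{A+1}{2(1+t\Psi)};\ |\Psi|=1,\ m\le d\right],\tag{4}
$$
*and*
$$
0\le\rho_d(t)\le\frac{d}{dt}\big[\mathbf P_t(\Psi\ge0)+\mathbf P_t(\Psi>0)\big].\tag{5}
$$

*Proof.* By the Margulis–Russo formula, the $t$-derivative of the probability of an increasing event is the expected number of pivotal coins showing $-1$, divided by $1-t$. It is also the expected number of pivotal coins showing $+1$, divided by $1+t$. For one block of odd size $\alpha$ this gives
$$
\mathbf P_t(S>0)=F_\alpha(t),\qquad f_\alpha(t)=\frac{(\alpha+1)\mathbf P_t(S=-1)}{2(1-t)}.\tag{6}
$$
The variable $\Psi$ is increasing in every coin. If $\Psi=-1$, the $(A+1)/2$ negative coins in active blocks are pivotal for $\{\Psi\ge0\}$. If $\Psi=1$, the $(A+1)/2$ positive ones are pivotal for $\{\Psi>0\}$. This proves (5).

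Let $|I|$ be odd and write $A=A_I$. Let $K_\ell$ count the configurations of the blocks in $I$ in which all these blocks are active and the total is $\ell$. By (6), as polynomials in $z$,
$$
\prod_{a\in I}F_a(y_az)=2^{-A}\sum_{\ell\text{ odd}}K_\ell(1+z)^{(A+\ell)/2}(1-z)^{(A-\ell)/2}.
$$
Setting $z=iv$ and $v=\tan\xi$, we get
$$
T^{\mathbf 1}(I)=\tilde c_A2^{-A}\sum_\ell K_\ell\int_{-\pi/2}^{\pi/2}e^{i\ell\xi}\cos\xi\,d\xi=\frac\pi2\,\tilde c_A2^{-A}(K_1+K_{-1}).\tag{7}
$$
The same computation gives $T^y(I)=0$ for odd $|I|\ge3$, because three or more positive blocks cannot have total $\pm1$. For singletons $T^y(\{a\})=y_a/2$, and
$$
\sum_ay_aU(\{a\},J)=-\int_{-1}^1\frac d{dt}\prod_{a\in J}F_a(-y_at)\,dt=0 .
$$
So $g$ may be replaced by $T^{\mathbf 1}$ in (1). Finally, the probability that the active set is $I$ and $\Psi=\pm1$ equals
$$
2^{-A}K_{\pm1}(1\pm t)(1-t^2)^{(A-1)/2}\prod_{a\notin I}F_a(-y_at).
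$$
Since $|\Psi|=1$ forces $m$ to be odd, (4) follows. $\square$

### 2.3. The limit law

Let $2\le k\le M$, and let $\nu$ be the odd one of $n,n+1$. Let $S$ be the sum of $\nu$ independent $\pm1$ coins with mean $t$, and put $S_\pm=\max(\pm S,0)$. Let $t_0\in[0,1)$ be the unique root of
$$
k\,\mathbf E_tS_+=M\,\mathbf E_tS_- .
$$
At $t=t_0$ define
$$
\begin{aligned}
\mu&=k\,\mathbf P(S>0)+M\,\mathbf P(S<0),\\
\sigma^2&=k\operatorname{Var}\big[(1+t_0S)\mathbf 1_{S>0}\big]+M\operatorname{Var}\big[(1+t_0S)\mathbf 1_{S<0}\big].
\end{aligned}
$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge3$ and all $2\le k\le M$,*
$$
\left|\mathcal P(n,k,M)-\Phi\!\left(\frac{n-\mu}{\sigma}\right)\right|\le\frac{C(\ln n)^C}{\sqrt n}.
$$
*Moreover $\sigma^2\le5\mu$.*

Below, $n$ is large and $L=\ln n$. The constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, are absolute. The symbol $\varepsilon$ denotes any quantity bounded in absolute value by $CL^C/\sqrt n$.

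Say that a variable $Z$ with odd integer values has *width* $w\ge c$ if the following two conditions hold:

* $\mathbf P(Z=\ell)\le Cw^{-1}e^{-c|\ell-\ell_0|/w}$ for some $\ell_0$ and all $\ell$;
* $\mathbf P(Z=\ell)\ge c/w$ on at least $\max(2,cw)$ consecutive odd integers.

Then $\operatorname{Var}Z\asymp w^2$ and $\mathbf E|Z-\mathbf EZ|^3\le Cw^3$.

**Lemma 2.** *Let $X$ be a sum of independent variables, with mean $\chi$ and variance $D^2$, in which every summand has a width not exceeding $\delta D$. Then the distribution function of $(X-\chi)/D$ is within $C\delta$ of $\Phi$. For $\ell$ of the parity of $X$,*
$$
\mathbf P(X=\ell)=\frac2D\,\phi\Big(\frac{\ell-\chi}D\Big)+O\Big(\frac\delta D+e^{-c/\delta^2}\Big).
$$

*Proof.* The Lyapunov ratio is $O(\delta)$, so the first claim is the Berry–Esseen theorem.

For the second, use Fourier inversion on $|\xi|\le\pi/2$. For $|D\xi|\le c/\delta$, the characteristic function of $X-\chi$ differs from $e^{-D^2\xi^2/2}$ by at most $C\delta|D\xi|^3e^{-D^2\xi^2/3}$ [19, Ch. V, Lemma 1].

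A law of width $w$ contains a fixed fraction of the uniform law on at least $\max(2,cw)$ consecutive odd integers. Its characteristic function therefore has modulus at most $\exp(-c\min(w^2\xi^2,1))$. The product of these bounds is at most $\exp(-c\min(D^2\xi^2,\delta^{-2}))$, which handles the remaining $\xi$. $\square$

For one block, let $Z_+$ have the law of $S$ given $S>0$, and $Z_-$ the law of $-S$ given $S<0$. Denote their means by $e_\pm$ and their variances by $v_\pm$. Comparing binomial coefficients gives, for odd $\ell\in[1,\alpha]$,
$$
\frac{\mathbf P(Z_-=\ell)}{\mathbf P(Z_-=1)}=\Big(\frac{1-t}{1+t}\Big)^{\frac{\ell-1}2}\psi(\ell),\qquad\psi(\ell)=\prod_{1\le l<\ell,\ l\text{ odd}}\frac{\alpha-l}{\alpha+l+2}.\tag{8}
$$
For $t>0$, omitting $\psi$ gives a geometric law on the positive odd integers, with mean $1/t$ and variance $(1-t^2)/t^2$. Since $\psi$ decreases, this law stochastically dominates $Z_-$.

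**Lemma 3.** *Let $\alpha\in\{\nu-2,\nu\}$, let $t$ range over $[-n^{-1/2},0.9]$, and put $s=1+|t|\sqrt n$.*

*(a) $Z_+$ has width $\sqrt n$, $Z_-$ has width $\sqrt n/s$, and*
$$
e_+\asymp s\sqrt n,\quad e_-\asymp\sqrt n/s,\quad F_\alpha(t)\asymp1,\quad F_\alpha(-t)\le Ce^{-cs^2},\quad f_\alpha(t)\asymp s\sqrt n\,F_\alpha(-t).
$$

*(b) Moving $t$ by $O(L^2/(sn))$ multiplies $e_\pm$, $v_\pm$, $F_\alpha(\pm t)$ and $f_\alpha(t)$ by $1+\varepsilon$.*

*(c) Moving $t$ by $O(sn^{-3/2})$, or changing $\alpha$ from $\nu$ to $\nu-2$, multiplies $e_\pm$ and $F_\alpha(t)$ by $1+O(1/n)$, $v_\pm$ by $1+O(n^{-1/2})$, and $F_\alpha(-t)$ by $e^{O(s^2/n)}$.*

*Proof.* (a) The claims on $Z_+$ and $F_\alpha(\pm t)$ follow from Stirling's formula and Hoeffding's inequality. In (8) we have $\psi(\ell)\le e^{-c(\ell^2-1)/n}$ always, and $\psi(\ell)\ge e^{-C\ell^2/n}$ for $\ell\le\alpha/2$. This gives the width and the mean of $Z_-$, and $\mathbf P(Z_-=1)\asymp s/\sqrt n$. The last claim then follows from (6).

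(b), (c) Moving $t$ by $\Delta$ reweights the law of $S$ by a constant times $e^{\eta S}$, where $|\eta|\asymp|\Delta|$. Changing $\alpha$ reweights it by
$$
\frac{\nu^2-S^2}{(1-t^2)\,\nu(\nu-1)}.
$$
Suppose a law of width $w$ is reweighted by a constant times $1+\zeta$, where $\zeta$ has a small $L^2$ norm $\lambda$. By Cauchy–Schwarz, its mean changes by $O(\lambda w)$ and its variance by $O(\lambda w^2)$.

In (b), $\lambda=O(|\eta|\sqrt n)=\varepsilon$. In (c), $\lambda=O(1/n)$ for $Z_-$. For $Z_+$ we have $\lambda=O(s/n)$, because $|\eta|\sqrt n=O(s/n)$, $\nu^2-e_+^2\asymp n^2$, and $Z_+^2-e_+^2$ has $L^2$ norm $O(sn)$. This proves the claims on $e_\pm$ and $v_\pm$.

The logarithmic derivatives of $f_\alpha(t)$ and $F_\alpha(\pm t)$ are $O(s\sqrt n)$. The displayed weight has conditional mean $e^{O(s^2/n)}$ on $\{S<0\}$. These facts give the rest of (b), and the claim on $F_\alpha(-t)$ in (c). Consequently $F_\alpha(t)$ changes in (c) by $O(s^2e^{-cs^2}/n)$. $\square$

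*Proof of Theorem 2.* We use the coin model with $k$ blocks of label $+1$ and size $\alpha_+$, and $M$ blocks of label $-1$ and size $\alpha_-$, where $\alpha_\pm\in\{\nu-2,\nu\}$. The *reference model* has $\alpha_\pm=\nu$.

From now on $e_+,v_+$ refer to blocks of label $+1$, and $e_-,v_-$ to blocks of label $-1$. Let $r$ and $j$ be the numbers of active blocks of the two kinds. They are independent binomial variables, with success probabilities $p_\pm=F_{\alpha_\pm}(\pm t)$. Denote their standard deviations by $\tau_+$ and $\tau_-$. A bar denotes expectation.

**Step 1: identities and general bounds.** Differentiating the binomial weights gives $(1-t^2)f_\alpha=\mathbf E[(S-\alpha t)\mathbf 1_{S>0}]$. Hence
$$
\mathbf ES_\pm=(1-t^2)f_\alpha(t)\pm\alpha tF_\alpha(\pm t),\qquad(\mathbf ES_\pm)'=\pm\alpha F_\alpha(\pm t)-tf_\alpha(t).\tag{9}
$$
It follows that $\bar\Psi=t\bar A+(1-t^2)\bar m'$ and $\bar\Psi'=\bar A-t\bar m'$. At the unique zero $t_*$ of $\bar\Psi$ we obtain
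$$
\bar\Psi'(t_*)=\kappa,\qquad\bar m'(t_*)=-t_*\kappa,\qquad\kappa:=\bar A(t_*)/(1-t_*^2).\tag{10}
$$

In the reference model, $t_*=t_0$, $\mu=\bar m$ and $\sigma^2=\operatorname{Var}(m+t_0\Psi)$. Geometric domination gives $t_0e_-\le1$ and $\mathbf E(1-t_0Z_-)^2\le3$. Therefore
$$
k\nu t_0^2\le t_0k\,\mathbf ES_+=t_0Mp_-e_-\le Mp_-\le\mu.\tag{11}
$$
Since $\operatorname{Var}S_+\le\nu$, we get $\sigma^2\le2kp_++2k\nu t_0^2+3Mp_-\le5\mu$.

**Step 2: the critical range.** In Steps 2–5 assume $|\mu-n|\le L\sqrt n$. By (11) and $k\ge2$, we have $t_0\le3/4$. Put $s=1+t_0\sqrt n$. At the zero of $\bar\Psi$, in any of the models,
$$
Mp_-=kp_+e_+/e_-,\qquad\bar m=kp_+(1+e_+/e_-).\tag{12}
$$
Lemma 3(a), applied to the reference model, thus gives $ks^2\asymp Mp_-\asymp n$.

In the other models, Lemma 3(c) shows that the ratio $kp_+e_+/(Mp_-e_-)$ equals $e^{O(s^2/n)}$ at $t_0$. By (9) and Lemma 3(a), its logarithmic derivative near $t_0$ is at least $cs\sqrt n$. Hence $t_*=t_0+O(sn^{-3/2})$. By Lemma 3(c), both quantities in (12) agree with their reference values up to factors $1+O(1/n)$.

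At $t_*$ define $\mu_*=\bar m$ and
$$
D_*^2=kp_+v_++Mp_-v_-,\qquad\sigma_*^2=t_*^2D_*^2+\tau_+^2(1+t_*e_+)^2+\tau_-^2(1-t_*e_-)^2 .\tag{13}
$$
The orders of magnitude are
$$
\kappa\asymp n^2,\qquad D_*\asymp n/s,\qquad\tau_-\asymp\sqrt n,\qquad\tau_+\le C\sqrt n\,e^{-cs^2}.
$$
It follows that $\sigma_*^2\asymp n$. The lower bound comes from the first term if $s\ge2$, and from the second if $s<2$.

In the reference model $\sigma_*=\sigma$, by conditioning on $(r,j)$. By Lemma 3(c), passing to another model changes each of $t_*D_*$, $\tau_+(1+t_*e_+)$ and $\tau_-(1-t_*e_-)$ by $O(1)$. Thus
$$
\mu_*=\mu+O(1),\qquad\sigma_*=\sigma+O(1).\tag{14}
$$

**Step 3: the integrand of (4).** Let $d$ be odd with $|d-n|\le1$, and consider the window $W=\{t:|t-t_*|\le L^2/(sn)\}$. Put $u=\kappa(t-t_*)$. The ends of $W$ correspond to $|u|\asymp L^2D_*$.

We have $kf_{\alpha_+}+Mf_{\alpha_-}=O(sn^{3/2})$. By Lemma 3(b), $\bar m'$ varies on $W$ by $\varepsilon sn^{3/2}$, and $\bar\Psi'$ varies by $\varepsilon n^2$. So (10) yields
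$$
\bar\Psi(t)=u+\varepsilon D_*,\qquad\bar m(t)=\mu_*-t_*u+\varepsilon\sqrt n\qquad(t\in W).\tag{15}
$$

Choose $C_0$ so that $s^2>C_0L$ implies $1-p_+\le n^{-5}$ on $W$. Call $(r,j)$ *typical* if $|j-Mp_-|\le L\sqrt n$ and

* $|r-kp_+|\le L\sqrt k$, in the case $s^2\le C_0L$ (where $k\ge cn/L$);
* $r=k$, in the case $s^2>C_0L$.

By Bernstein's inequality and a union bound, the other outcomes have probability $O(n^{-3})$.

Given $(r,j)$, the variable $\Psi$ is a sum of $r$ copies of $Z_+$ and $j$ copies of $-Z_-$, all independent. Its mean is $\chi=re_+-je_-$. For typical $(r,j)$ its variance is $D_*^2(1+\varepsilon)$, and
$$
A=\bar A(t_*)(1+\varepsilon),\qquad|\chi-\bar\Psi|\le CL^{3/2}D_* .\tag{16}
$$

In the first case Lemma 2 applies with $\delta=C\sqrt{L/n}$. In the second case, replace each $Z_+$ by an unconditioned sum of $\alpha_+$ coins. This changes probabilities by $O(n^{-4})$, and the mean and variance by $O(n^{-2})$. Single coins have width $1$, so Lemma 2 now applies with $\delta=C/\sqrt n$.

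In both cases, for typical $(r,j)$ with $r+j$ odd,
$$
\mathbf P_t(\Psi=\pm1\mid r,j)=\frac2{D_*}\big(\phi(\chi/D_*)+\varepsilon\big).
$$
Atypical outcomes contribute $O(n^{-1})$ to $\rho_d$, since $A=O(n^2)$ when $m\le d$. With $H(r,j)=\mathbf 1\{r+j\le d\}\,\phi(\chi/D_*)$, we conclude that
$$
\rho_d(t)=\frac{\kappa}{D_*}\Big(\mathbf E_t\big[(1-(-1)^{r+j})H(r,j)\big]+\varepsilon\Big),\qquad t\in W.\tag{17}
$$

**Step 4: integration.** As a function of $j$, $H$ is bounded and has total variation $O(1)$. The law of $j$ is unimodal with largest atom $O(n^{-1/2})$, so its alternating partial sums are $O(n^{-1/2})$. Summation by parts therefore removes the term $(-1)^{r+j}$ from (17) at cost $O(n^{-1/2})$. At the same cost, the Berry–Esseen theorem lets us replace $j$ by a normal variable with the same mean and variance.

After averaging over this normal variable, $H$ is Lipschitz in $r\in\mathbb R$, with constant $C(n^{-1/2}+e_+/D_*)\le Cs^2/\sqrt n$. The variable $r$ can be coupled with a normal variable of the same mean and variance at mean distance $O(\min(1,\tau_+))$. Here $O(1)$ is the $L^1$ form of the Berry–Esseen theorem, and $O(\tau_+)$ is trivial. So replacing $r$ also costs $\varepsilon$, in both cases of Step 3.

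Let $\gamma_1,\gamma_2,\gamma_3$ be independent standard normal variables. With coefficients taken at $t_*$, put
$$
m_0=\tau_+\gamma_1+\tau_-\gamma_2,\qquad\chi_0=e_+\tau_+\gamma_1-e_-\tau_-\gamma_2 .
$$
Note that $e_\pm\tau_\pm=O(D_*)$. On the event $|\gamma_1|,|\gamma_2|\le L$, Lemma 3(b) and (15) show that the normal versions of $m$ and $\chi$ are $\mu_*+m_0-t_*u+\varepsilon\sqrt n$ and $u+\chi_0+\varepsilon D_*$. The density of $m_0$ is $O(n^{-1/2})$, so
$$
\rho_d(t)=\frac\kappa{D_*}\left(\mathbf E\left[\mathbf 1\{\mu_*+m_0-t_*u\le d\}\,\phi\Big(\frac{u+\chi_0}{D_*}\Big)\right]+\varepsilon\right).
$$
Integrate over $W$, extend the main term to all real $u$ at cost $\varepsilon$, and substitute $u=-\chi_0-D_*\gamma_3$. By (13),
$$
\int_W\rho_d\,dt=\mathbf P\big(\mu_*+m_0+t_*(\chi_0+D_*\gamma_3)\le d\big)+\varepsilon=\Phi\Big(\frac{d-\mu_*}{\sigma_*}\Big)+\varepsilon .
$$

At the left end of $W$, (15) and (16) give $\chi\le-cL^2D_*$ for typical $(r,j)$. By Lemma 2, $\mathbf P_t(\Psi\ge0)=\varepsilon$ there. Likewise $\mathbf P_t(\Psi\le0)=\varepsilon$ at the right end. By (5), the integral of $\rho_d$ outside $W$ is $\varepsilon$. Writing $\Phi_0=\Phi((n-\mu)/\sigma)$ and using (14), we obtain
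$$
P_d=\int_W\rho_d\,dt+\varepsilon=\Phi_0+\varepsilon.\tag{18}
$$
For odd $n$, the choice $\alpha_\pm=d=n$ proves the theorem in the critical range.

**Step 5: even $n$.** Work in $\mathbb R^n$. Let $P$, $P_\oplus$, $P_\ominus$ be the separation probabilities for the parameters $(\alpha_+,\alpha_-)=(n,n)$, $(n-1,n+1)$, $(n+1,n-1)$ respectively. Thus $P=\mathcal P(n,k,M)$. By (18) with $d=n\pm1$ and monotonicity in the dimension, both $P_\oplus$ and $P_\ominus$ equal $\Phi_0+\varepsilon$.

Let superscripts $\ge$, $\le$, $0$ indicate strict separation by $\langle\theta,x\rangle-b$ with $b\ge0$, $b\le0$, $b=0$ respectively. The separating pairs $(\theta,b)$ form a convex set, so $P=P^{\ge}+P^{\le}-P^0$, and similarly in the other two models. In all three, Wendel's theorem [5] gives
$$
P^0=\mathbf P\big(\mathrm{Bin}(N-1,\tfrac12)\le n-1\big),\qquad N=k+M .
$$

The norm of a point decreases stochastically as its parameter grows. Separation with $b\ge0$ survives when points of $\mathcal Y$ move radially outwards and points of $\mathcal M$ move inwards. Separation with $b\le0$ survives the opposite moves. Therefore
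$$
P^{\ge}_\ominus\le P\le P^{\ge}_\oplus+P^{\le}_\ominus-P^0\le P_\oplus+P_\ominus-P^{\ge}_\ominus .
$$
It remains to show that $P^{\ge}_\ominus\ge\Phi_0+\varepsilon$.

Suppose first that $t_0\ge2L^2/n$, so that $W\subset(0,1)$. In the model $\ominus$ in dimension $n-1$, add to $\mathcal M$ a point with a large odd parameter $\alpha$. In (4), keep only the outcomes in which its block is inactive. The new separation probability is then at least $\int\rho_{n-1}F_\alpha\,dt$, which tends to $\int_0^1\rho_{n-1}\,dt$ as $\alpha\to\infty$. The added point tends to the origin in probability, and separability is locally constant at configurations in general position. Separation from $\mathcal M\cup\{0\}$ forces $b>0$. Hence $P^\ge_\ominus\ge\int_0^1\rho_{n-1}\,dt=\Phi_0+\varepsilon$.

Suppose now that $t_0<2L^2/n$. By (9), $(M-k)(1-t_0^2)f_\nu(t_0)=\nu t_0\mu$, so $M-k=O(L^2\sqrt n)$. Also $F_\nu(t_0)-\frac12=O(L^2/\sqrt n)$. Thus
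$$
\mu=\tfrac N2-(M-k)\big(F_\nu(t_0)-\tfrac12\big)=\tfrac N2+O(L^4).
$$
Moreover $\operatorname{Var}m=N/4+O(L^4)$ and $\operatorname{Var}\Psi\le N\nu$, so $\sigma=\frac12\sqrt N+O(L^2)$. The Berry–Esseen theorem gives $P^\ge_\ominus\ge P^0=\Phi_0+\varepsilon$.

**Step 6: outside the critical range.** Treat $M$ as a real variable in the reference model. By (10), $\partial t_0/\partial M=p_-e_-/\kappa$, and so
$$
\partial\mu/\partial M=p_-(1-t_0e_-)\in[0,1].
$$
Also $\mu=k$ when $M=k$. As $M\to\infty$ we have $t_0\to1$, so $\liminf\mu\ge2n$ by (11). Along the sequence of sample sizes
$$
(2,2),(3,3),\dots,(k,k),(k,k+1),(k,k+2),\dots
$$
the value $\mu$ therefore increases by steps of at most $1$ and crosses the critical range, while $\mathcal P$ does not increase.

Since $\sigma^2\le5\mu$, the inequality $|\mu-n|\ge L\sqrt n/2$ implies $|\mu-n|/\sigma\ge cL$. If $\mu>n+L\sqrt n$, some earlier pair has $\mu-n\in[L\sqrt n/2,L\sqrt n]$. Its separation probability is $\varepsilon$, so both $\mathcal P(n,k,M)$ and $\Phi_0$ are $\varepsilon$. If $\mu<n-L\sqrt n$, comparison with a later pair shows in the same way that both are $1-\varepsilon$. Bounded $n$ is absorbed into the constant. $\square$

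When $k$ is small relative to $n$, the transition can be written out explicitly.

**Corollary 1.** *Fix $z\in\mathbb R$, and let $n\to\infty$ with $2\le k=o(n)$. The largest $M$ for which $\mathcal P(n,k,M)\ge\Phi(-z)$ satisfies*
$$
\ln M=\frac n2\ln\frac k{k-1}+\frac12\ln\frac{n^3}k+(z+o(1))\sqrt{\frac n{2k(k-1)}}+O(1).
$$

*Proof.* By Theorem 2 and Step 6, the pairs $(k,M)$ and $(k,M+1)$ lie in the critical range. There $s^2\asymp n/k\to\infty$. Write $t=t_0$. In (8) we have $\psi(\ell)=1-O(\ell^2/n)$, so
$$
te_-=1+O(k/n),\qquad t^2v_-=1-t^2+o(1).
$$
Since $p_+\to1$, also $v_+\sim n(1-t^2)$. From (12) and $p_+e_+=\nu t+p_-e_-$ we get $\mu=knt^2+O(k)$. Hence $kt^2\to1$ and $Mp_-\sim n$, and (13) gives $\sigma^2\sim2n(1-1/k)$.

Theorem 2, applied at $M$ and $M+1$, yields $\mu=n+(z+o(1))\sigma$. That is,
$$
t^2=\frac1k+(z+o(1))\sqrt{\frac{2(k-1)}{k^3n}}+O(1/n).
$$
By Lemma 3(a), $p_-\asymp(1-t^2)^{n/2}/s$. Substituting into $M\asymp n/p_-$ gives the claim. $\square$

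**Remark 1.** Separability is affinely invariant, so these results hold unchanged for equidistributions in ellipsoids. The case $k=1$ is covered by Theorem 1 but not by Theorem 2. Its transition occurs at superexponential $M$ and is described in [15].

## 3. AI knowledge transfer framework

### 3.1. General setup

In the framework of [1], a teacher divides the states of a student system into errors $\mathcal Y$ and correct responses $\mathcal M$. A knowledge transfer unit is a functional that responds to all of $\mathcal Y$ and to none of $\mathcal M$. In the ball model, Theorem 2 gives the capacity of one unit. Such a unit exists with probability tending to one if $(n-\mu)/\sqrt n\to+\infty$. It exists with probability tending to zero if $(n-\mu)/\sqrt n\to-\infty$, whatever training algorithm is used.

### 3.2. A knowledge transfer algorithm

For small $k$ the capacity is attained by the classical pseudo-inverse rule, which needs no access to $\mathcal M$.

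1. Form the Gram matrix $\Gamma$ of $\mathcal Y$ and solve $\Gamma\lambda=(1,\dots,1)^T$.
2. Set $w=\sum_{a=1}^k\lambda_ax_{M+a}$.
3. Report $x$ as an error if $\langle w,x\rangle-1\ge0$.

**Theorem 3.** *For $2\le k\le n$, this functional separates $\mathcal Y$ from $\mathcal M$ with probability*
$$
\mathcal P_*(n,k,M)=\mathbf E\,F_n(h)^M,\qquad h^2\sim\mathrm{Beta}\Big(\tfrac{n-k+1}2,\ \tfrac{(k-1)(n+1)}2+1\Big),\quad h\ge0 .
$$
*If $k=o(\sqrt n/\ln n)$, then $\sup_M|\mathcal P(n,k,M)-\mathcal P_*(n,k,M)|\to0$.*

*Proof of Theorem 3.* The functional vanishes on $\mathcal Y$, and $h=1/\|w\|$ is the distance from the origin to the affine hull of $\mathcal Y$. The formula follows from (B1) and (B2).

Let $k=o(\sqrt n/\ln n)$. Both beta parameters tend to infinity. So $h^2$ is asymptotically normal, with mean $1/k+O(1/n)$ and variance $(2+o(1))(k-1)/(k^3n)$. For $0\le h\le0.9$ we have $\ln F_n(-h)=\frac n2\ln(1-h^2)+O(\ln n)$. Take $M$ with
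$$
\ln M=\frac n2\ln\frac k{k-1}+(z+o(1))\sqrt{\frac n{2k(k-1)}} .
$$
The square root dominates $\ln n$. Hence $\ln(MF_n(-h))$, divided by this square root, converges in law to a normal variable with mean $z$ and variance one. Thus $\mathcal P_*\to\Phi(-z)$. By Corollary 1, also $\mathcal P\to\Phi(-z)$. Both probabilities are monotone in $M$ and $z$ is arbitrary, so their difference tends to zero uniformly. $\square$

## 4. Examples

**Six points in a three-dimensional ball.** By (1) and (3), $1-\mathcal P$ is the sum of the terms with $|I|=5$. Here $U(I,J)=1/2$. Formula (7) gives $T(I)=9/1430$ when the labels split as $1+4$, and $67/1430$ when they split as $2+3$. Hence
$$
\mathcal P(3,1,5)=\tfrac{277}{286},\qquad\mathcal P(3,2,4)=\tfrac45,\qquad\mathcal P(3,3,3)=\tfrac{514}{715}.
$$
As a check, the expected number of separable labellings is $2+12\cdot\frac{277}{286}+30\cdot\frac45+20\cdot\frac{514}{715}=52$. This agrees with Cover's deterministic count [6].

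**The setting $n=2000$, $M=10^5$.** For these values, [1] reports that the bound of its Theorem 1 drops beyond $k=9$. The equation $\mu=n$ holds at $k\approx290$, where $\sigma\approx47$. The normal term of Theorem 2 falls from $0.99$ to $0.01$ between $k\approx270$ and $k\approx310$. These figures describe the approximation only, since we have not computed the constant in Theorem 2.

## 5. Conclusion

For the equidistribution in a ball, the lower bound of [1] can be replaced by an equality valid for all $n,k,M$, and by a normal approximation that is uniform over $k,M\ge2$. In particular, a fixed number $k\ge2$ of errors can be separated from $(k/(k-1))^{n/2}e^{O(\sqrt n)}$ correct responses, and from no more. The proofs rely on the beta structure of the ball and do not cover the product distributions also considered in [1].
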